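\documentclass[10pt,onecolumn,letterpaper]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A Short Convergence Proof of a Quasi Newton Method for Uncertain Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the quasi Newton method of Kumar, Mahato, Ansary and Ghosh converges superlinearly to a robust Pareto optimal point. Convergence, acceptance of the unit step and the rate all follow from one elementary lemma on the subproblem. The original analysis tacitly treats the Hessian approximations as continuous functions of the point. In that setting we prove its theorem with one hypothesis fewer. We then drop the tacit assumption. One potential inequality shows that, for strongly convex objectives, the iterates always converge R-superlinearly, and that they converge Q-superlinearly if the Hessians are H\"older continuous at the limit. An example shows that the Q-superlinear rate can fail when neither assumption is made.
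\end{abstract}

\section{Introduction}
A multiobjective optimization problem asks for the simultaneous minimization of several functions. These rarely share a minimizer, so one looks for Pareto optimal points. Descent methods that find such points without preassigned weights include the steepest descent method of \citet{FS}, the Newton method of \citet{FGS}, and the BFGS methods of \citet{Pov} and \citet{PS22,PS24}.

When the objectives depend on an unknown scenario from a finite set $U=\{\xi_1,\dots,\xi_p\}$, one has the family of problems
\[
P(U):\qquad \min_{x\in\R^n}\ \zeta(x,\xi)=(\zeta_1(x,\xi),\dots,\zeta_m(x,\xi)),\qquad \xi\in U.
\]
Its objective-wise worst case robust counterpart \citep{KL,EIS} is the nonsmooth problem
\[
RC_1^*:\qquad \min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j(x)=\max_{1\le i\le p}\zeta_j(x,\xi_i).
\]

\citet{K} solve $RC_1^*$ with an Armijo line search and one damped BFGS matrix for each objective and each scenario. Their main result (Theorem 3.6, item 2, which builds on their Theorem 3.5) concerns strongly convex $C^2$ objectives. It states that the iterates converge to a Pareto optimum, that the step length is eventually $1$, and that the rate is Q-superlinear. It assumes that the direction $s$ and the optimal value $\vartheta$ of the subproblem satisfy
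\begin{equation}\label{extra}
\|s\|^2\le \tfrac{2}{\omega}|\vartheta|,
\end{equation}
where $\omega$ is the modulus of strong convexity. Their analysis also relies on the following property, which is not listed as a hypothesis (see the proof of their Theorem 3.3):
\begin{itemize}
\item[(S)] the matrices used at the iterate $x^k$ are the values $H_j(x^k,\xi_i)$ of continuous positive definite functions of $x$.
\end{itemize}
Moreover, they substitute these matrices for the Hessians in Taylor's formula, which amounts to the condition of \citet{DM}.

Theorem \ref{rate} below gives all three conclusions, without \eqref{extra}, under any one of the following: property (S), the Dennis--Mor\'e condition, or H\"older continuity of the Hessians at the limit. Convergence, with an R-superlinear rate, needs none of them. Read with no such assumption, the Q-superlinear assertion of \citet{K} is false, even for $m=p=1$ (Example \ref{counter}).

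The original argument passes through a subdifferential description of critical points, the KKT system of the subproblem, continuity of its optimal value, and a multiplier estimate linking consecutive directions. We replace all of these by Lemma \ref{model}. Under (S), the whole proof consists of Lemmas \ref{pareto}, \ref{model} and \ref{search}, Theorem \ref{conv}(a), and items 1 and 2 of Theorem \ref{rate}. The remaining results serve to remove (S).

The closest analysis that proves the Dennis--Mor\'e condition, instead of assuming it, is that of \citet{PS22,PS24}, for smooth objectives and Wolfe steps. Following \citet{BN}, it uses a potential to show that a fixed fraction of the steps are good, deduces summability of the errors, and then uses a second, rescaled potential. Here a single inequality, \eqref{master}, serves both purposes. Among related nonsmooth methods, \citet{J} assumes the Dennis--Mor\'e condition and a lower bound on the matrices, and \citet{G} assume a uniformly continuous Hessian approximation.

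Several ingredients are borrowed. The potential is that of \citet{BN}, and the damping rule is due to \citet{Pow}. \citet{Gr} used the same potential to obtain R-superlinear convergence of a damped partitioned BFGS method. The comparison of a maximum of functions with the maximum of their quadratic models goes back at least to \citet{PMH}. An inequality similar in purpose to Lemma \ref{model}(iii), formulated with multipliers, is used by \citet{J}. Our measure of progress $\delta_k$ is modelled on the merit function of \citet{TFY}.

Section \ref{s2} fixes the notation. Subsections \ref{s31}--\ref{s33} treat the direction, the step length and the update. Subsections \ref{s34} and \ref{s35} prove convergence and its rate, and Subsection \ref{s36} contains two counterexamples. Section \ref{s4} concludes.

\section{Preliminaries}\label{s2}
Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The letter $a=(j,i)$ ranges over $\{1,\dots,m\}\times\{1,\dots,p\}$, and we write $f_a=\zeta_j(\cdot,\xi_i)$ and $F_a=F_j$.

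Throughout, every $f_a$ is twice continuously differentiable and strictly convex, and $\omega\ge0$ is a number with $\nabla^2f_a(x)\succeq\omega I$ for all $a$ and $x$. The strongly convex case is $\omega>0$.

\begin{dfn}
A point $x^*$ is \emph{Pareto optimal} for $RC_1^*$ if $F(z)\le F(x^*)$ implies $F(z)=F(x^*)$. It is \emph{robust Pareto optimal} for $P(U)$ if no $z\ne x^*$ satisfies $\zeta(z,U)\subseteq\zeta(x^*,U)-\R^m_{\ge}$.
\end{dfn}

\begin{dfn}
A sequence $x^k\to x^*$ converges \emph{Q-superlinearly} if $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$, and \emph{R-superlinearly} if $\|x^k-x^*\|^{1/k}\to0$.
\end{dfn}

We compare two points by means of
\[
\Phi_x(z)=\max_j\{F_j(z)-F_j(x)\}=\max_a\{f_a(z)-F_a(x)\}.
\]

\begin{lem}\label{pareto}
If $\Phi_{x^*}\ge0$ on $\R^n$, then $x^*$ is the only point $z$ with $F(z)\le F(x^*)$. In particular, $x^*$ is Pareto optimal for $RC_1^*$ and robust Pareto optimal for $P(U)$.
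\end{lem}
\begin{proof}
Each $F_j$ is strictly convex, so another such $z$ would give $\Phi_{x^*}((z+x^*)/2)<0$. For the last claim, note that $\zeta(z,U)\subseteq\zeta(x^*,U)-\R^m_\ge$ implies $F(z)\le F(x^*)$.
\end{proof}

\section{Quasi Newton method for $RC_1^*$}
We first study one step, taken from a point $x$ with symmetric positive definite matrices $H_a$.

\subsection{Subproblem for the descent direction}\label{s31}
Put
\[
q_a(v)=f_a(x)-F_a(x)+\nabla f_a(x)^Tv+\tfrac12v^TH_av,\qquad \Theta(v)=\max_aq_a(v).
\]
The direction $s$ is the minimizer of the strongly convex function $\Theta$, and $\vartheta=\Theta(s)\le\Theta(0)=0$. Let $\eps\ge0$ be the least number such that
\[
\|(\nabla^2f_a(x+ts)-H_a)s\|\le\eps\|s\|\qquad\text{for all $a$ and all $t\in[0,1]$}.
\]

\begin{lem}\label{model}
For all $\alpha\in[0,1]$ and $d\in\R^n$:
\begin{enumerate}[(i)]
\item $|\vartheta|\ge\frac12\min_as^TH_as$;
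\item $\Phi_x(x+\alpha s)\le\alpha\vartheta+\frac12\alpha^2\eps\|s\|^2$;
\item $\Phi_x(x+s+d)\ge\vartheta-\frac12\eps\|s\|^2-\eps\|s\|\|d\|+\frac12\omega\|d\|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
\begin{aligned}
|f_a(x+\alpha s)-F_a(x)-q_a(\alpha s)|&\le\tfrac12\alpha^2\eps\|s\|^2,\\
\|\nabla f_a(x+s)-\nabla q_a(s)\|&\le\eps\|s\|.
\end{aligned}
\end{equation}
Since $\Theta(\alpha s)\le\alpha\vartheta$ by convexity, (ii) follows.

For every $d$ there is an index $a$ with
\begin{equation}\label{index}
q_a(s)=\vartheta\quad\text{and}\quad\nabla q_a(s)^Td\ge0,
\end{equation}
because otherwise $\Theta(s+td)<\vartheta$ for small $t>0$. For $d=-s$, this index satisfies
\[
0\ge q_a(0)=q_a(s)-\nabla q_a(s)^Ts+\tfrac12s^TH_as\ge\vartheta+\tfrac12s^TH_as,
\]
which proves (i). For (iii), take the index belonging to $d$ and insert \eqref{taylor} and \eqref{index} into
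\[
\Phi_x(x+s+d)\ge f_a(x+s)-F_a(x)+\nabla f_a(x+s)^Td+\tfrac12\omega\|d\|^2.\qedhere
\]
\end{proof}

If $s=0$, then $\vartheta=0$, and $x$ is Pareto optimal by (iii) and Lemma \ref{pareto}. If $s\ne0$, then $\vartheta<0$ by (i).

\subsection{Armijo type line search}\label{s32}
Fix $\beta\in(0,1)$ and let $s\neq0$. The step length is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{armijo}
\Phi_x(x+\alpha s)\le\alpha\beta\vartheta .
\end{equation}
It exists, since by Lemma \ref{model}(ii) the test is passed whenever
\begin{equation}\label{pass}
\alpha\eps\|s\|^2\le2(1-\beta)|\vartheta|.
\end{equation}
We call the step \emph{$M$-regular} if
\[
\|x\|\le M,\qquad\|H_as\|\le M\|s\|,\qquad\|s\|^2\le Ms^TH_as\qquad\text{for all }a.
\]

\begin{lem}\label{search}
For every $M$ there is a constant $C$ such that all $M$-regular steps satisfy
\[
\eps\le C\qquad\text{and}\qquad\|s\|^2+|\vartheta|\le-C\,\Phi_x(x+\alpha s).
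\]
\end{lem}
\begin{proof}
For an index with $f_a(x)=F_a(x)$ we have $0\ge q_a(s)\ge-\|\nabla f_a(x)\|\|s\|+\|s\|^2/(2M)$. Thus $x$ and $s$ range over bounded sets, and $\eps$ is bounded. Lemma \ref{model}(i) gives $\|s\|^2\le2M|\vartheta|$, so \eqref{pass} bounds $\alpha$ away from zero. Now apply \eqref{armijo}.
\end{proof}

\subsection{Modified BFGS update}\label{s33}
Let $u=\alpha s$, $H=H_a$ and $y=\nabla f_a(x+u)-\nabla f_a(x)$. The new matrix is
\begin{equation}\label{bfgs}
H^+=H-\frac{Huu^TH}{u^THu}+\frac{\eta\eta^T}{u^T\eta},\qquad\eta=\sigma y+(1-\sigma)Hu,
\end{equation}
where $\sigma=1$ if $u^Ty\ge0.2\,u^THu$, and $\sigma=0.8\,u^THu/(u^THu-u^Ty)$ otherwise. Strict convexity gives $u^Ty>0$, so $0.8\le\sigma\le1$ and $u^T\eta>0$.

We have $H^+u=\eta$. Hence \eqref{bfgs} says that, in an orthonormal basis starting with $u/\|u\|$, the upper left entries of $H$ and $H^+$ have the same Schur complement. Therefore $H^+$ is positive definite and
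\begin{equation}\label{det}
\det H^+/\det H=u^T\eta/u^THu.
\end{equation}

\begin{alg}[\citealp{K}]\label{algo}\leavevmode
\begin{enumerate}[{Step} 1.]
\item Take $\beta\in(0,1)$, a point $x^0$ and symmetric positive definite matrices $H_a^0$. Put $k=0$.
\item Compute $s^k$ and $\vartheta_k$ from $x^k$ and the $H_a^k$. Stop if $s^k=0$.
\item Compute $\alpha_k$ from \eqref{armijo}, and put $u^k=\alpha_ks^k$ and $x^{k+1}=x^k+u^k$.
\item Obtain each $H_a^{k+1}$ from \eqref{bfgs}, increase $k$ by one, and return to Step 2.
\end{enumerate}
\end{alg}

\begin{rem}
The stopping tolerance is zero, as an asymptotic statement requires, and we assume from now on that the run is infinite. The list of trial steps printed in \citet{K} begins with $\frac12$. We read this as a misprint, since their theorem asserts $\alpha_k=1$.
\end{rem}

The next lemma is needed only in the absence of (S). Given a symmetric positive definite $G$, write $\|w\|_*^2=w^TG^{-1}w$ and
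\[
\psi(H)=\operatorname{tr}(G^{-1}H)-\ln\det(G^{-1}H).
\]
Then $\psi>0$, because $\lambda>\ln\lambda$ for each eigenvalue $\lambda$ of $G^{-1}H$. For $u^Tw>0$, put $t=u^Tw/u^TGu$ and
\begin{equation}\label{D}
D(u,w)=\frac{\|w\|_*^2}{u^Tw}-1-\ln t=(t-1-\ln t)+\frac{\|w-tGu\|_*^2}{t\,u^TGu}\ \ge0.
\end{equation}

\begin{lem}\label{update}\leavevmode
\begin{enumerate}[(i)]
\item $\psi(H^+)\le\psi(H)+D(u,y)-0.8\,D(u,Hu)$.
\item If $D(u,w)$ stays bounded, so do $\|w\|/\|u\|$ and $\|u\|^2/u^Tw$. If $D(u,w)\to0$, then $\|w-Gu\|/\|u\|\to0$.
\item $D(u,w)\le\|w-Gu\|_*^2/u^Tw$.
\end{enumerate}
\end{lem}
\begin{proof}
The first expression in \eqref{D} is convex in $w$, being a quadratic-over-linear function minus the logarithm of a linear one. With \eqref{bfgs} and \eqref{det}, this gives
\[
\psi(H^+)-\psi(H)=D(u,\eta)-D(u,Hu)\le\sigma\big(D(u,y)-D(u,Hu)\big),
\]
and (i) follows. In the second expression both terms are nonnegative. The term $t-1-\ln t$ confines $t$ to a compact subset of $(0,\infty)$ when $D$ is bounded, and forces $t\to1$ when $D\to0$. The other term then yields (ii). For (iii), use $-\ln t\le1/t-1$ in the first expression.
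\end{proof}

\subsection{Convergence analysis of Algorithm \ref{algo}}\label{s34}
Write $\Phi_k=\Phi_{x^k}$, and let $\eps_k$ and $y_a^k$ be the values of $\eps$ and $y$ at step $k$. Let $x^*$ be an accumulation point of $\{x^k\}$. By \eqref{armijo}, $F(x^k)$ decreases to $F(x^*)$, so
\[
\delta_k:=-\Phi_k(x^*)=\min_j\{F_j(x^k)-F_j(x^*)\}
\]
decreases to $0$. An index $j$ attaining this minimum shows that
\begin{equation}\label{delta}
\delta_{k+1}\le\delta_k+\Phi_k(x^{k+1}).
\end{equation}
By Lemma \ref{search}, for fixed $M$ the $M$-regular steps therefore satisfy
\begin{equation}\label{regular}
\eps_k\le C,\qquad\|s^k\|^2+|\vartheta_k|\le C(\delta_k-\delta_{k+1}).
\end{equation}

\begin{thm}\label{conv}
Assume one of the following:
\begin{enumerate}[(a)]
\item along each bounded subsequence of $\{x^k\}$, the eigenvalues of the $H_a^k$ stay in a compact subset of $(0,\infty)$, as they do under \textup{(S)};
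\item $\omega>0$.
\end{enumerate}
Then $\{x^k\}$ has at most one accumulation point, and such a point is Pareto optimal for $RC_1^*$ and robust Pareto optimal for $P(U)$. If the level set $\{x:F(x)\le F(x^0)\}$ is compact, which is automatic in case (b), then $\{x^k\}$ converges.
\end{thm}
\begin{proof}
Let $x^*$ be an accumulation point. It suffices to find an $M$ for which infinitely many steps are $M$-regular. Indeed, along these steps $x^k$ and $\eps_k$ are bounded, while $s^k\to0$ and $\vartheta_k\to0$ by \eqref{regular}. Lemma \ref{model}(iii) with $d=z-x^k-s^k$ then gives $\Phi_{x^*}(z)=\lim\Phi_k(z)\ge0$ for every $z$. Since $F$ has the same value at all accumulation points, Lemma \ref{pareto} yields optimality and uniqueness. The iterates stay in the level set, so its compactness gives convergence.

In case (a), any subsequence converging to $x^*$ supplies the required steps.

In case (b), define $\psi_a$ and $D_a$ with $G_a=\nabla^2f_a(x^*)$, and put
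\[
\Psi_k=\sum_a\psi_a(H_a^k),\qquad D_k=\sum_aD_a(u^k,H_a^ku^k),\qquad E_k=\sum_aD_a(u^k,y_a^k).
\]
Since $y_a^k=\int_0^1\nabla^2f_a(x^k+tu^k)u^k\,dt$, parts (i) and (iii) of Lemma \ref{update} give
\begin{equation}\label{pot}
\Psi_{k+1}\le\Psi_k+E_k-0.8D_k,\qquad
E_k\le\frac1{\omega^2}\sum_a\max_{z\in[x^k,x^{k+1}]}\|\nabla^2f_a(z)-G_a\|^2.
\end{equation}
In particular $E_k$ is bounded. By Lemma \ref{update}(ii), the steps in
\[
K=\{k:0.8D_k\le E_k+1\}
\]
are $M$-regular for a single $M$. Every other step lowers $\Psi_k$ by at least $1$. As $\Psi_k>0$, summation gives
\begin{equation}\label{master}
\#\{k:k\notin K\}+0.8\sum_{k\in K}D_k\le\Psi_0+\sum_{k\in K}E_k.
\end{equation}
If $K$ were finite, the left side would be infinite and the right side finite. So $K$ is infinite.
\end{proof}

Theorem \ref{conv} covers Theorem 3.5 of \citet{K}, whose proof uses both (S) and strong convexity. For strictly convex objectives satisfying neither (a) nor (b), we make no claim.

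\subsection{Convergence rate of Algorithm \ref{algo}}\label{s35}

\begin{thm}\label{rate}
Let $\omega>0$. Then $\{x^k\}$ converges to a Pareto optimum $x^*$, and the following hold with $G_a=\nabla^2f_a(x^*)$.
\begin{enumerate}
\item Under the Dennis--Mor\'e condition
\begin{equation}\label{DM}
\|(H_a^k-G_a)s^k\|=o(\|s^k\|)\quad\text{for all }a,
\end{equation}
we have $\alpha_k=1$ for all large $k$, and the convergence is Q-superlinear.
\item Condition \eqref{DM} holds if $H_a^{k+1}-H_a^k\to0$ for all $a$. In particular, it holds under \textup{(S)}.
\item Condition \eqref{DM} holds if, for some $\gamma>0$ and all $a$, $\|\nabla^2f_a(z)-G_a\|=O(\|z-x^*\|^\gamma)$ as $z\to x^*$.
\item With no further assumption, the convergence is R-superlinear.
\end{enumerate}
\end{thm}
\begin{proof}
Convergence is given by Theorem \ref{conv}. Since $\eps\|s\|\|d\|\le\frac\omega4\|d\|^2+\frac{\eps^2}\omega\|s\|^2$, Lemma \ref{model}(iii) implies, for every $z$,
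\begin{equation}\label{key}
-\Phi_k(z)+\frac\omega4\|z-x^k-s^k\|^2\le|\vartheta_k|+\Big(\frac{\eps_k}2+\frac{\eps_k^2}\omega\Big)\|s^k\|^2.
\end{equation}

\emph{Item 1.} Consider any step with $\eps_k\le(1-\beta)\omega/2$. Then $(s^k)^TH_a^ks^k\ge(\omega-\eps_k)\|s^k\|^2$ for all $a$, so $|\vartheta_k|\ge\frac\omega4\|s^k\|^2$ by Lemma \ref{model}(i). Hence $\alpha_k=1$ by \eqref{pass}. Now \eqref{delta} and Lemma \ref{model}(ii) give $\delta_{k+1}\le\delta_k-|\vartheta_k|+\frac12\eps_k\|s^k\|^2$. Adding \eqref{key} with $z=x^*$, we obtain
\begin{equation}\label{local}
\delta_{k+1}+\frac\omega4\|x^{k+1}-x^*\|^2\le\Big(\eps_k+\frac{\eps_k^2}\omega\Big)\|s^k\|^2.
\end{equation}
Under \eqref{DM}, all late steps are $M$-regular for a single $M$. So $s^k\to0$ by \eqref{regular}, and then $\eps_k\to0$ by \eqref{DM} and continuity of the Hessians. Thus $\alpha_k=1$ for large $k$, and \eqref{local} gives $\|x^{k+1}-x^*\|=o(\|s^k\|)$. Since $\|s^k\|\le\|x^{k+1}-x^*\|+\|x^k-x^*\|$, the convergence is Q-superlinear.

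\emph{Item 2.} By \eqref{bfgs}, $(H_a^{k+1}-H_a^k)u^k=\sigma(y_a^k-H_a^ku^k)$ with $\sigma\ge0.8$. Also $y_a^k=G_au^k+o(\|u^k\|)$, because $x^k\to x^*$. This gives \eqref{DM}.

\emph{Item 3.} Take $K$, $D_k$ and $E_k$ from the proof of Theorem \ref{conv}. For $k\in K$, the right side of \eqref{key} is $O(\delta_k-\delta_{k+1})$ by \eqref{regular}. Apply \eqref{key} to $z=x^*$ and to $z=x^l$ with $l\ge k$, noting that $\Phi_k(x^l)\le0$. The triangle inequality gives a constant $C'>1$ such that
\begin{equation}\label{tail}
\delta_k+\sup_{l\ge k}\|x^l-x^*\|^2\le C'(\delta_k-\delta_{k+1})\qquad(k\in K).
\end{equation}
So each step in $K$ multiplies the decreasing sequence $\delta_k$ by at most $1-1/C'$. By \eqref{pot} and \eqref{tail}, $E_k=O(\delta_k^\gamma)$ on $K$, and therefore $\sum_{k\in K}E_k<\infty$. Now \eqref{master} shows that $K$ contains all large $k$ and that $D_k\to0$. Lemma \ref{update}(ii) gives \eqref{DM}.

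\emph{Item 4.} The derivation of \eqref{tail} did not use the H\"older condition. By \eqref{pot}, $E_k\to0$ and hence $\frac1N\sum_{k<N}D_k\to0$. So for each $\tau\in(0,1]$, the subset $K_\tau=\{k:D_k\le\tau\}$ of $K$ has density one in $\mathbb N$.

On $K$ we have $\|s^k\|^2\le C\delta_k\to0$. By Lemma \ref{update}(ii), $\limsup_{k\in K_\tau}\eps_k$ therefore tends to $0$ with $\tau$. Given $\rho\in(0,1)$, we can thus choose $\tau$ so that \eqref{local} yields $\delta_{k+1}\le\rho\delta_k$ for all large $k\in K_\tau$. Hence $\limsup\delta_N^{1/N}\le\rho$ for every $\rho$, that is, $\delta_N^{1/N}\to0$. For large $N$ the set $K$ meets $[N/2,N]$, so $\|x^N-x^*\|^2\le C'\delta_{\lfloor N/2\rfloor}$ by \eqref{tail}.
\end{proof}

\subsection{Examples}\label{s36}
The first example shows that strong convexity, $C^2$ smoothness and \eqref{extra} do not imply a Q-superlinear rate. We prescribe the gradients first and then realize them by disjoint bump functions. This technique is used for other questions by \citet{LLW} and \citet{LDFP}.

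\begin{example}[\textbf{Two dimensional problem with one objective and one scenario}]\label{counter}
Fix $\beta\in(0,1)$. We construct $f\in C^2(\R^2)$ with $\nabla^2f\succeq\frac12I$, and a run of Algorithm \ref{algo} such that
\[
\tfrac12I\preceq H^k\preceq2I,\qquad x^k\to0,\qquad\limsup\|x^{k+1}\|/\|x^k\|=\tfrac13.
\]
Here $s^k=-(H^k)^{-1}g^k$, where $g^k=\nabla f(x^k)$, and $|\vartheta_k|=\frac12(s^k)^TH^ks^k$. So \eqref{extra} holds with $\omega=\frac12$.

\emph{The gradients.} Given $H$ and $g\ne0$, we choose the next gradient $g'$ and apply \eqref{bfgs} with $u=-H^{-1}g$ and $\eta=y=g'-g$. If $g'=\rho g$ with $\rho<1$, then
\[
H^+=H-\rho\,gg^T/(g^TH^{-1}g).
\]
In particular, $g'=0$ would leave $H$ unchanged. A \emph{move} $(t,w)$ consists of two steps. The first takes for $g'$ a tiny nonzero multiple of $w$; by continuity, it changes $H$ as little as we wish. The second multiplies the gradient by $\rho=-t\,w^TH^{-1}w$, with the current $H$, and so adds $t\,ww^T$ to $H$.

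Start from $H=I$ and any $g\ne0$, and perform rounds $N=N_0,N_0+1,\dots$, with $N_0$ large. Let $T=T_N$ be the positive definite square root of the matrix at the start of round $N$, and let $e_1,e_2$ be the standard basis. The round consists of $N^3$ repetitions of the three moves
\[
\Big(\frac1{4N},\,T\big(e_1+\tfrac1Ne_2\big)\Big),\qquad
\Big(\frac1{4N},\,T\big(e_1-\tfrac1Ne_2\big)\Big),\qquad
\Big(-\frac1{2N},\,Te_1\Big),
\]
followed by the closing move $(-\frac12,Te_2)$. The first steps of these moves are chosen so that each has $\|g'\|\le2^{-N}\|g\|$, and so that the norms of their changes to $H$ sum to at most $2^{-N}$.

Apart from those changes, each triple adds $Te_2e_2^TT/(2N^3)$ to $H$, and the closing move removes the total. Hence $\|T_{N+1}^2-T_N^2\|\le2^{-N}$, and $T_N^2$ tends to a matrix $G$ with $\|G-I\|\le2^{1-N_0}$. Throughout round $N$,
\[
H=T\operatorname{diag}(1,h)\,T+O(1/N),\qquad1\le h\le\tfrac32,
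\]
with $h=\frac32$ before the closing move and $h=1$ after it. Thus $\rho=\frac13+O(1/N)$ in the closing move, and $\rho=O(1/N)$ in all others. For large $N_0$, every step therefore has $\frac12I\preceq H\preceq2I$, $0<\|g'\|\le\frac12\|g\|$ and $u^Ty\ge\frac12u^THu$. So the construction is well defined and agrees with the rule $\sigma=1$.

The same formula shows that the matrix $H$ at the end of any move $(t,w)$ satisfies $GH^{-1}w=w+O(1/N)$. The second step of that move has $u=H^{-1}y$ with $y$ parallel to $w$. The following step has $u=-H^{-1}g$ with $g$ parallel to $w$, and $y=-g+o(\|g\|)$. Numbering all steps consecutively, with $s^k=u^k$, we conclude that
\begin{equation}\label{secant}
Gs^k=g^{k+1}-g^k+o(\|g^k\|).
\end{equation}

\emph{The function.} Put $x^k=-\sum_{l\ge k}s^l$ and $b^k=g^k-Gx^k$. The gradients decay geometrically, so summing \eqref{secant} gives $b^k=o(\|g^k\|)$. Consequently $b^k=o(\|x^k\|)$ and
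\begin{equation}\label{ratio}
x^{k+1}=\rho_kx^k+o(\|x^k\|),
\end{equation}
where $\rho_k=\frac13$ at the last step of each round and $\rho_k=0$ otherwise. For a large $k_0$, the balls with centres $x^k$ and radii $\|x^k\|/4$, $k\ge k_0$, are thus disjoint. Take a smooth $\chi$ that equals $1$ near $0$ and is supported in the ball of radius $\frac14$, and set
\[
f(x)=\tfrac12x^TGx+\sum_{k\ge k_0}\chi\Big(\frac{x-x^k}{\|x^k\|}\Big)(b^k)^T(x-x^k).
\]
The derivatives of order $r=0,1,2$ of the $k$th summand are uniformly $o(\|x^k\|^{2-r})$. So $f$ is $C^2$, also at the origin, and $\nabla^2f\succeq\frac12I$ if $k_0$ is large. Moreover $\nabla f(x^k)=g^k$ and $f(x^k)=\frac12(x^k)^TGx^k$. By \eqref{ratio},
\begin{align*}
f(x^k)-f(x^{k+1})&=(1-\rho_k^2+o(1))f(x^k),\\
|\vartheta_k|=-\tfrac12(g^k)^Ts^k&=(1-\rho_k+o(1))f(x^k).
\end{align*}
Hence $\alpha=1$ passes \eqref{armijo} for all $k\ge k_0$, if $k_0$ is large. Started from $x^{k_0}$ and $H^{k_0}$, the algorithm generates exactly this sequence, and \eqref{ratio} gives the claim.
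\end{example}

Item 1 of Theorem 3.6 in \citet{K} is an auxiliary lower bound for $\vartheta$, which our proof does not use. Its correct form is as follows. If $H_a\succeq\omega I$ with $\omega>0$, and the weights $\lambda_a\ge0$ sum to $1$, then $\Theta\ge\sum_a\lambda_aq_a$ gives
\begin{equation}\label{aux}
\vartheta\ge-\frac1{2\omega}\Big\|\sum_a\lambda_a\nabla f_a(x)\Big\|^2-\sum_a\lambda_a\big(F_a(x)-f_a(x)\big).
\end{equation}
The printed bound omits the last sum. The second example shows that it is needed, even when the weights are the multipliers of the preceding subproblem.

\begin{example}[\textbf{One dimensional problem with two scenarios}]
Let $m=1$, $f_1(x)=\frac12(x+1)^2$, $f_2(x)=\frac12(x-1)^2$ and $\beta=\frac12$. Start from $x^0=\frac54$ with $H_1^0=\frac38$ and $H_2^0=\frac{11}8$. Then $q_1(-1)=q_2(-1)=-\frac{33}{16}$, $q_1'(-1)=\frac{15}8$ and $q_2'(-1)=-\frac98$. So $s^0=-1$, with multipliers $\lambda=(\frac38,\frac58)$. The unit step lowers $F$ by $\frac74$ and is accepted, giving $x^1=\frac14$ and $H_1^1=H_2^1=1$. Now $\lambda_1f_1'(x^1)+\lambda_2f_2'(x^1)=0$, whereas $\vartheta_1=-\frac9{32}<0$.
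\end{example}

\section{Conclusions}\label{s4}
Comparing $\Phi_x$ with its quadratic model proves convergence, eventual unit steps and the Q-superlinear rate of the method of \citet{K}, in the setting of their analysis and without hypothesis \eqref{extra}. For strongly convex objectives, inequality \eqref{master} removes all assumptions on the matrices. The rate is then always R-superlinear, and it is Q-superlinear when the Hessians are H\"older continuous at the limit. By Example \ref{counter}, continuity of the Hessians alone does not suffice for the latter conclusion.

\end{document}
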